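# Nonlinear attraction in cut-balanced consensus seeking systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents in $\mathbb R^d$ that attract one another with a force $a_{ij}(t)\phi(\text{distance})$. The coefficients $a_{ij}$ are locally integrable and cut-balanced, and the law $\phi$ is nonnegative and continuous on $(0,\infty)$. For type-symmetric coefficients, convergence holds under every such law. We show that for cut-balanced coefficients this is no longer so. For $\phi\not\equiv0$, all Carathéodory solutions of all cut-balanced systems converge if and only if $\phi(r)/\phi(s)$ is bounded for $r\le 2s$, on bounded ranges of distances. When this doubling condition fails, seven agents on a line can oscillate forever under weight-balanced coefficients. When it holds, all trajectories have finite length, with a bound independent of the dimension and with no connectivity assumption. For concave laws the bound is exponential in the number of agents. The proof replaces the sorting of the agents by an optimal transport problem.

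## I. Introduction

Consider $n\ge2$ agents whose positions $x_i(t)\in\mathbb R^d$ obey

$$\frac{d}{dt}x_i=\sum_{j=1}^n a_{ij}(t)\,\phi(\ell_{ij})\,u_{ij},\qquad \ell_{ij}=|x_j-x_i|,\quad u_{ij}=\frac{x_j-x_i}{\ell_{ij}}. \tag{1}$$

The coefficients $a_{ij}$ are nonnegative and locally integrable. The *law* $\phi:(0,\infty)\to[0,\infty)$ is continuous and not identically zero. Coinciding agents exert no force on each other: we set $\phi(0)=0$, and $u_{ij}=0$ when $\ell_{ij}=0$. A *solution* is a locally absolutely continuous function that satisfies (1) almost everywhere. Our hypothesis on the coefficients is that of Hendrickx and Tsitsiklis [1].

**Assumption 1** (Cut-balance). For some $K\ge1$, all $t$, and all $S\subseteq\{1,\dots,n\}$,
$$\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t).$$

Two special cases are *type-symmetric* coefficients, with $a_{ij}\le Ka_{ji}$, and *weight-balanced* coefficients, with $\sum_ja_{ij}=\sum_ja_{ji}$. The latter satisfy Assumption 1 with $K=1$.

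For the linear law $\phi(r)=r$, it is proved in [1] that Assumption 1 alone implies convergence. That paper reaches nonlinear systems by freezing a trajectory, which turns (1) into a linear system with coefficients $a_{ij}\phi(\ell_{ij})/\ell_{ij}$. Freezing preserves type-symmetry, so type-symmetric systems converge under every law.

Freezing does not preserve cut-balance. Take $\phi(r)=r^2$ and a directed cycle of three agents, two of which are at distance $\varepsilon$ while the third is at distance about $1$. Across one of the cuts, the frozen coefficients have a ratio of order $1/\varepsilon$.

We therefore ask: *under which laws does cut-balance still imply convergence?* The answer is given by the following condition.

**Definition 1.** The law $\phi$ is *doubling* if for every $R>0$ there is a constant $Q\ge2$ such that
$$\phi(r)\le Q\,\phi(s)\qquad\text{for all } r,s\in(0,R]\text{ with } r\le2s. \tag{2}$$

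All concave laws are doubling, with $Q=2$, and so are the powers $r^p$ with $p\ge0$. The singular powers $r^p$ with $p<0$ are not doubling. Neither is any law with a zero, nor the smooth and strictly increasing law $e^{-1/r}$.

### A. Background

The theorem of [1] has been extended to slowly diverging ratios $K$ [2], to reciprocity that holds only on average over time [3], and to differential inequalities [4]. Nonlinear couplings have been treated for bidirectional interactions [5], and by reduction to linear time-varying gains [6]. In these approaches, some form of reciprocity is required of the coefficients of a linear system. For (1), those are the frozen coefficients, on which we have no such control.

Other results allow general nonlinearities on directed graphs but require connectivity: uniform joint connectivity in [7], a fixed graph in [8], and a spanning tree on each switching interval in [9]. The law $\phi\equiv1$ on a fixed directed cycle is the classical problem of cyclic pursuit [10], [11]. There the perimeter of the cycle decreases, but it can jump upward when the cycle changes.

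### B. Our contribution

We prove that cut-balance implies convergence exactly for the doubling laws. Thus type-symmetry and cut-balance, which give the same conclusions in [1], are separated by nonlinearity. We are not aware of earlier work that asks this question or identifies this condition.

For doubling laws we bound the total force exerted over all time by a multiple of the initial diameter. The multiple does not depend on $d$. For concave laws it is at most $(2^{15}K)^n$, and the constant law shows that it can be as large as $(1+K)^{\lfloor n/2\rfloor-1}$.

Our Lyapunov function is modeled on the weighted sums of sorted values used in [1]. To sort points of $\mathbb R^d$, we use the maximal correlation functional of optimal transport, which also underlies multivariate risk measures [12] and ranks [13]. The new elements are a reference measure spread over widely separated scales, and the estimates showing that the resulting functional decreases along (1).

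### C. Outline

Section II proves convergence for doubling laws, and Section III proves the converse. Section IV examines the size of the constant. Section V contains applications, and Section VI an open problem.

## II. Main Convergence Result and Proof

Let $\Delta(t)=\max_{i,j}\ell_{ij}(t)$, and define the *total effort* after time $s$ by
$$\mathcal E(s)=\int_s^\infty\sum_{i,j}a_{ij}(t)\,\phi(\ell_{ij}(t))\,dt .$$
It bounds the sum of the lengths of the $n$ trajectories after time $s$. Let $G$ be the undirected graph that joins $i$ and $j$ when $\int_0^\infty(a_{ij}+a_{ji})\,dt=\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\phi$ is doubling. Let $x$ be a solution of (1) on $[0,\infty)$, and let $Q$ satisfy (2) for some $R\ge\Delta(0)$. Then:*

*(a) $\mathcal E(s)\le C\Delta(s)$ for all $s\geq 0$, where $C$ depends only on $n$, $K$ and $Q$.*

*(b) Each $x_i$ has finite length and converges to a point $x_i^*$ in the convex hull of the initial positions. If $i$ and $j$ lie in the same component of $G$, then $x_i^*=x_j^*$.*

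*(c) If $\phi$ is concave on $(0,\infty)$, one can take $C=(2^{15}K)^n$.*

A solution on a bounded interval is covered by setting the coefficients to zero afterward. Solutions exist for every initial condition when $\phi(0^+)=0$, by Carathéodory's theorem. Otherwise we make no existence claim, and we do not treat Filippov solutions.

We first record two elementary facts. For each $\theta\in\mathbb R^d$, the derivative of $\max_i\langle\theta,x_i\rangle$ equals, almost everywhere, $\langle\theta,\dot x_i\rangle$ for a maximizing $i$. This is nonpositive. Hence the convex hull of the agents shrinks, and all distances stay at most $R$. Next, iterating (2) gives
$$\phi(r)\le Q\max\{1,r/s\}^{\log_2Q}\,\phi(s),\qquad r,s\in(0,R]. \tag{3}$$
In particular, a doubling law is positive everywhere.

The idea of the proof is easiest to see on the line. Suppose that an agent is pulled down by an agent at distance $L$. Between the two there is an empty gap of length at least $L/n$. By cut-balance, some lower agent is pulled up across that gap, and by (3) it feels a comparable force. A sorted sum with rapidly varying weights is therefore monotone.

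In higher dimension this argument cannot be applied coordinate by coordinate, since the compensating force may be almost orthogonal to the chosen axis. We instead give each agent its own set of directions.

Fix parameters $M\ge1$ and $q\ge1$, and let
$$B=2^{7+3q}M,\qquad \rho_0=1,\qquad \rho_{k+1}=B\rho_k^{\,q}.$$
Let $\gamma_k$ be the centered Gaussian measure on $\mathbb R^d$ with covariance $\rho_k^2I$, and let $\nu=\gamma_1+\dots+\gamma_n$. An *allocation* is a family of measurable functions $\chi_1,\dots,\chi_n\ge0$ with $\sum_i\chi_i=1$ and $\int\chi_i\,d\nu=1$ for each $i$. Define
$$V(x)=\sup_\chi\sum_i\int\chi_i(\theta)\langle\theta,x_i\rangle\,d\nu(\theta).$$
For $d=1$, this is a weighted sum of the sorted values.

The function $V$ is convex and Lipschitz. It is translation invariant because $\nu$ is centered, and it is nonnegative, as the choice $\chi_i=1/n$ shows. Since $\int|\langle\theta,z\rangle|\,d\gamma_k\le\rho_k|z|$, translating $x_1$ to the origin gives
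$$0\le V(x)\le2n\rho_n\max_{i,j}\ell_{ij}. \tag{4}$$

We use Kantorovich duality [14, Theorem 5.10] in the following form. *For every $x$ there are an optimal allocation $\chi$ and real numbers $b_1,\dots,b_n$ such that $\chi_i$ vanishes almost everywhere outside*
$$P_i=\{\theta:\ \langle\theta,x_j-x_i\rangle\le b_j-b_i\ \text{ for all } j\}.$$

Each $P_i$ is nonempty, closed and convex. Let $\theta_i$ be its point of least norm, and put
$$g_i=\int\chi_i(\theta)\,\theta\,d\nu,\qquad \kappa_i=\max\{1,|\theta_i|\},\qquad \sigma_{ij}=\frac{(b_j-b_i)^+}{\ell_{ij}},$$
with $\sigma_{ij}=0$ when $\ell_{ij}=0$. One may think of $b_i$ as the height of agent $i$, and of $\kappa_i$ as its rank. The first lemma says that a move costs at most twice its uphill slope, and earns a large multiple of the mover's rank.

**Lemma 1.** *If $\ell_{ij}>0$, then $\langle g_i,u_{ij}\rangle\le2\sigma_{ij}-M\kappa_i^{\,q}$.*

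*Proof.* Write $u=u_{ij}$ and $\kappa=\kappa_i$. On $P_i$ we have $\langle\theta,u\rangle^+\le\sigma_{ij}$. Since $z=2z^+-|z|$, it suffices to prove that
$$\int\chi_i\,|\langle\theta,u\rangle|\,d\nu\ge M\kappa^q. \tag{5}$$

Let $m_l=\int\chi_i\,d\gamma_l$ for $1\le l\le n$, and $m_l=0$ for other $l$. Then $\sum_lm_l=1$. Let $k\ge0$ be the smallest index with $\rho_k\ge\kappa/8$. We claim that $\sum_{l\le k}m_l\le3/4$.

This is clear if $k=0$. If $k\ge1$, then $\kappa>8\rho_{k-1}\ge8$, so $\kappa=|\theta_i|$. By convexity, $P_i$ lies in the half-space $\{\theta:\langle\theta,\theta_i/\kappa\rangle\ge\kappa\}$. Hence $m_k\le1/2$, and Markov's inequality gives $m_l\le\rho_l/\kappa$ for every $l$. Thus $\sum_{l<k}m_l\le2\rho_{k-1}/\kappa<1/4$, which proves the claim.

It follows that $m_{k+p}\ge2^{-p-2}$ for some integer $p\ge1$. Under $\gamma_l$, the variable $|\langle\theta,u\rangle|$ has density at most $1/\rho_l$. Therefore
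$$\int\chi_i\,|\langle\theta,u\rangle|\,d\gamma_l\ge\int_0^\infty(m_l-s/\rho_l)^+\,ds=\tfrac12\rho_lm_l^2 .$$
Take $l=k+p$, and use $\rho_{k+p}\ge4^{p-1}\rho_{k+1}$. The left side of (5) is then at least
$$2^{-2p-5}\rho_{k+p}\ge2^{-7}B\rho_k^{\,q}\ge2^{-7}B(\kappa/8)^q=M\kappa^q. \qquad\blacksquare$$

The second lemma uses cut-balance to bound the slopes by the ranks, for laws that saturate at a distance $h$.

**Lemma 2.** *Let $c_{ij}\ge0$ be cut-balanced with constant $K$. For every $h>0$,*
$$\sum_{i,j}c_{ij}\min\{h,\ell_{ij}\}\,\sigma_{ij}\le6K\sum_{i,j}c_{ij}\min\{h,\ell_{ij}\}\,\kappa_i .$$

*Proof.* Consider the convex function
$$b(z)=\max_k\big(b_k+\langle\theta_k,z-x_k\rangle\big).$$
Since $\theta_k\in P_k$ for every $k$, we have $b(x_i)=b_i$. Moreover $b(z)\ge b_i-\kappa_i|z-x_i|$. Hence
$$\psi_i:=b_i-\min_{|z-x_i|\le h}b(z)\le h\kappa_i .$$

Fix $i,j$, and let $z$ attain the minimum for $i$. Put $\lambda=\ell_{ij}/(h+\ell_{ij})$ and $f_{ij}=h\lambda$. The point $(1-\lambda)z+\lambda x_j$ lies within distance $(1-\lambda)(h+\ell_{ij})=h$ of $x_j$. Convexity gives
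$$b_j-\psi_j\le(1-\lambda)(b_i-\psi_i)+\lambda b_j .$$
Rearranging, and using $\lambda\psi_i\le f_{ij}\kappa_i$, we obtain
$$(1-\lambda)(b_j-b_i)\le\psi_j-\psi_i+f_{ij}\kappa_i .$$
Now $(1-\lambda)\ell_{ij}=f_{ij}$ and $b_j-b_i\ge-\kappa_i\ell_{ij}$. The last display therefore yields both
$$f_{ij}\sigma_{ij}\le(\psi_j-\psi_i)^++f_{ij}\kappa_i
\qquad\text{and}\qquad
(\psi_i-\psi_j)^+\le2f_{ij}\kappa_i . \tag{6}$$

Apply cut-balance to the sets $\{i:\psi_i\le s\}$ and integrate over $s\in\mathbb R$. This gives
$$\sum_{i,j}c_{ij}(\psi_j-\psi_i)^+\le K\sum_{i,j}c_{ij}(\psi_i-\psi_j)^+ .$$
Together with (6), it shows that $\sum c_{ij}f_{ij}\sigma_{ij}\le(2K+1)\sum c_{ij}f_{ij}\kappa_i$. Finally, $\tfrac12\min\{h,\ell_{ij}\}\le f_{ij}\le\min\{h,\ell_{ij}\}$ and $2(2K+1)\le6K$. $\blacksquare$

*Proof of Theorem 1.* The function $V(x(t))$ is locally absolutely continuous. Fix a time $t$ at which it and $x$ are differentiable and (1) holds. Form the quantities above for the configuration $x(t)$, and write $\phi_{ij}=\phi(\ell_{ij})$.

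The function $s\mapsto V(x(s))-\sum_i\langle g_i,x_i(s)\rangle$ is nonnegative and vanishes at $s=t$, so its derivative at $t$ is zero. By Lemma 1,
$$\frac{d}{dt}V=\sum_{i,j}a_{ij}\phi_{ij}\langle g_i,u_{ij}\rangle\le2\sum_{i,j}a_{ij}\phi_{ij}\sigma_{ij}-MW,
\qquad W:=\sum_{i,j}a_{ij}\phi_{ij}\kappa_i^{\,q}. \tag{7}$$
We will choose $M$ and $q$, independently of $t$, so that
$$\frac{d}{dt}V\le-\sum_{i,j}a_{ij}\phi_{ij}. \tag{8}$$
Integrating (8) and using (4) then gives $\mathcal E(s)\le2n\rho_n\Delta(s)$.

We begin with part (c), for which we take $q=1$ and $M=13K$. Interpolate $\phi$ linearly between $0$ and the finitely many distances $\ell_{ij}$, and extend it by a constant beyond the largest one. The result is concave and nondecreasing, and vanishes at $0$. It is therefore a nonnegative combination of functions $\min\{h,\cdot\}$.

Lemma 2 now gives $\sum a_{ij}\phi_{ij}\sigma_{ij}\le6KW$. By (7), $\dot V\le-KW$, which implies (8). Since $B<2^{14}K$, we have $2n\rho_n=2nB^n\le(2^{15}K)^n$.

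For part (a), take
$$q=\log_2Q,\qquad M=3KQn^4(6n)^q .$$
Fix a pair $(i,j)$ with $a_{ij}>0$ and $L:=\ell_{ij}>0$. Call a pair $(k,l)$ *strong* if $a_{kl}\ge a_{ij}/(Kn^2)$. Let $S$ be the set of agents reachable from $j$ along strong pairs, including $j$ itself. If $i\notin S$, then
$$\sum_{k\in S,\,l\notin S}a_{kl}<\frac{a_{ij}}{K}\le\frac1K\sum_{k\in S,\,l\notin S}a_{lk},$$
contrary to Assumption 1. Hence $(i,j)$ lies on a simple directed cycle of strong pairs.

Let $\tau_{ij}=\max\{1,\sigma_{ij}\}$. We claim that some pair $(k,l)$ of this cycle satisfies
$$\tau_{ij}\le6n\,\kappa_k\min\{1,\ell_{kl}/L\}. \tag{9}$$
If $\sigma_{ij}\le1$, the pair $(i,j)$ itself works. Otherwise, apply Lemma 2 with $h=L$ to the $0/1$ matrix of the cycle, which is cut-balanced with constant $1$. Keeping only the term $(i,j)$ on the left and bounding the right by $n$ times its largest term gives (9).

The right side of (9) is at least $1$. So $\ell_{kl}>0$, and the inequality remains true when that side is raised to the power $q$. Multiplying by (3), with $r=L$ and $s=\ell_{kl}$, we get
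$$\phi_{ij}\tau_{ij}\le Q(6n)^q\,\phi_{kl}\kappa_k^{\,q}.$$
Since $(k,l)$ is strong, $a_{ij}\phi_{ij}\tau_{ij}\le KQn^2(6n)^qW$. Summing over at most $n^2$ pairs yields $3\sum a_{ij}\phi_{ij}\tau_{ij}\le MW$. Substituting in (7) proves (8). Thus (a) holds with
$$C=2nB^{1+q+\dots+q^{n-1}}. \tag{10}$$

For part (b), the bound on $\mathcal E(0)$ gives finite length and hence convergence. The limits lie in the initial hull because the hull shrinks. If $x_i^*\ne x_j^*$, then $\phi_{ij}(t)$ tends to a positive limit. By (a) and local integrability, $a_{ij}+a_{ji}$ is then integrable on $[0,\infty)$. Hence neighbors in $G$ have the same limit, and so do all agents in a component. $\blacksquare$

## III. Necessity of the Doubling Condition

**Theorem 2.** *If $\phi$ is not doubling, there is a system (1) with $n=7$, $d=1$ and weight-balanced coefficients $0\le a_{ij}(t)\le1$ that has a nonconvergent solution.*

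The construction uses two operations, each of which preserves weight-balance.

The first is to *link* two agents at speed $w\ge0$, which is possible when $\phi(\ell_{ij})>0$. This means adding $w/\phi(\ell_{ij})$ to both $a_{ij}$ and $a_{ji}$. It gives each of the two agents an additional velocity $w$ toward the other.

The second is to add a directed cycle with unit coefficients on three agents. Write $i\to j$ for "$i$ is attracted by $j$". We use two such cycles, listing positions and velocities from left to right.

- **Shape A.** The positions are $(0,r,s)$ with $r<s$, and the cycle is $0\to s\to r\to0$. The velocities are $(\phi(s),\,-\phi(r),\,-\phi(s-r))$.
- **Shape B.** The positions are $(0,s,r)$ with $r=2s$, and the cycle is $0\to s\to r\to0$. The velocities are $(\phi(s),\,\phi(s),\,-\phi(r))$.

When $\phi(r)\gg\phi(s)$, either triple can resist a strong pull from the right while hardly moving. Two such anchors will pull a seventh agent, the *shuttle*, back and forth.

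*Proof.* We describe a trajectory made of phases, in each of which the coefficients are bounded. By slowing each phase down, we can then make the coefficients at most $1$ and the duration at least $1$.

*Case 1: $\phi$ has a zero.* The set $\{\phi>0\}$ is open and nonempty, and has a boundary point $s_0>0$, at which $\phi(s_0)=0$. If it contains some $r<s_0$, use shape A with $s=s_0$. Otherwise it contains some $r\in(s_0,2s_0)$, and we use shape B with $s=r/2<s_0$. In both cases $\phi(s)=0<\phi(r)$.

In shape A, if $\phi(s-r)>0$, also link the middle and right agents at speed $\phi(r)$. Now in every case exactly one agent of the triple has nonzero velocity, say $-w<0$. Call it the *handle*.

Translate the triple so that its handle is at $-r$, and place a mirror image of the triple with its handle at $r$. Choose $\eta\in(0,r)$ such that $\phi>0$ on $[r-\eta,r+\eta]$, and start the shuttle at $\eta$.

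Activate the left triple and link its handle to the shuttle at speed $w$. The triple stays at rest while the shuttle moves to $-\eta$. Then use the right triple to return the shuttle to $\eta$. Repeating these two phases gives a periodic, nonconstant solution.

*Case 2: $\phi>0$ everywhere.* We claim that for every $N\ge1$ and $\varepsilon>0$, there is a shape A or B with $s<\varepsilon$ and $\phi(r)\ge N\phi(s)$.

Suppose this fails for some $N$ and $\varepsilon$. Comparing $r$ with $2s$, and $2s$ with $s$, gives $\phi(r)\le N^2\phi(s)$ whenever $r\le2s<\varepsilon$. In particular $\phi$ is bounded near $0$, and hence on each interval $(0,R]$. It is also bounded away from zero on $[\varepsilon/2,R]$. So $\phi$ is doubling, a contradiction.

Start three agents at distinct points of $[-4,-3]$, three at the mirror points, and the shuttle at $1$. Round $k=1,2,\dots$ has three steps.

(i) Choose a shape with $\phi(r)\ge2^{k+1}\phi(s)$. Take it so small that its translate with the same mean as the left triple lies within the hull of that triple. Move the triple to this translate by linear interpolation. The three agents remain distinct, and their velocities have the form $(w_1,\,w_2-w_1,\,-w_2)$ with $w_1,w_2\ge0$. This motion is realized by linking the two adjacent pairs at speeds $w_1$ and $w_2$.

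(ii) Activate the cycle of the shape, and let $(v_0,v_1,v_2)$ be its velocities. Then $v_0=\phi(s)$, and $v_1,v_2\le v_0$. Link the middle and right agents to the shuttle at speeds $v_0-v_1$ and $v_0-v_2$. The triple now translates rigidly to the right at speed $\phi(s)$, while the shuttle moves left at speed at least $\phi(r)$. Stop when the shuttle reaches $-1$. By then the triple has advanced by at most $2^{-k}$.

(iii) Perform the mirror images of (i) and (ii) with the right triple. This returns the shuttle to $1$.

Step (i) never moves the right end of the left triple to the right, and $\sum_k2^{-k}=1$. So the left triple stays in $[-4,-2]$, and likewise the right triple stays in $[2,4]$. All rounds can therefore be carried out, and the shuttle visits $1$ and $-1$ infinitely often. $\blacksquare$

Case 1 also applies to the discontinuous bounded confidence law $\phi(r)=r\mathbf 1_{\{r<1\}}$, using shape A with $r=1/2$ and $s=1$. On a time-varying weight-balanced directed network, that model can therefore have nonconstant periodic solutions.

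## IV. Size of the Constant

The next proposition shows that the exponential dependence on $n$ in Theorem 1(c) cannot be removed. It also shows that, among positive laws, weight-balance avoids exponential growth only for the linear ones.

**Proposition 1.** *Let $C^*(\phi,n,K)$ be the supremum of $\mathcal E(0)/\Delta(0)$ over all dimensions, all coefficients satisfying Assumption 1 with constant $K$, and all solutions with $\Delta(0)>0$.*

*(a) For $\phi\equiv1$, we have $C^*(\phi,n,K)\ge(1+K)^{\lfloor n/2\rfloor-1}$.*

*(b) If $\phi$ is linear, then $C^*(\phi,n,1)\le n^2/2$.*

*(c) If $\phi$ is positive and not linear, there is $\Lambda>1$ such that $C^*(\phi,n,1)\ge\Lambda^{\lfloor(n-2)/4\rfloor}$ for all $n$.*

*Proof.* For (a) and (c), we place a group of agents on the negative half-line and its mirror image on the positive half-line. Any remaining agents are left idle. We arrange that both groups translate rigidly toward the origin at unit speed, with their two innermost agents linked at speed $w$.

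If the initial gap between the groups is $2T$, running the system until just before they meet gives an effort of almost $2wT$ on this link alone. The ratio $\Delta(0)/(2T)$ tends to $1$ as $T\to\infty$. Hence $C^*\ge w$.

(a) Let $m=\lfloor n/2\rfloor$, and number the left group $1,\dots,m$ from left to right. Put $w_k=(1+K)^{k-1}$. For each $k<m$, add the cycle $k\to m\to m-1\to\dots\to k$, with coefficient $w_k$ on its first edge and $Kw_k$ on the others. Each cycle is cut-balanced with constant $K$, and so is their sum. Link agent $m$ to its mirror image at speed $w_m$. Every agent $k\le m$ then has velocity $w_k-K\sum_{l<k}w_l=1$.

(b) We may assume $\phi(r)=r$. Let $U=\sum_{k,i}\ell_{ki}$. Almost everywhere,
$$\dot U=2\sum_{k,i,j}a_{ij}\langle u_{ki},x_j-x_i\rangle .$$
The inner product is at most $\ell_{kj}-\ell_{ki}$, and for $k=i$ it falls short of this bound by $\ell_{ij}$. Weight-balance gives $\sum_{i,j}a_{ij}(\ell_{kj}-\ell_{ki})=0$ for every $k$. Thus $\dot U\le-2\sum a_{ij}\ell_{ij}$, while $0\le U\le n^2\Delta$.

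(c) Since $\phi$ is continuous and not linear, there are $\alpha,\beta>0$ for which $F=\phi(\alpha+\beta)$ differs from $F'=\phi(\alpha)+\phi(\beta)$. Consider three agents at $0$, $\alpha$ and $\alpha+\beta$.

If $F<F'$, take the cycle $0\to\alpha+\beta\to\alpha\to0$ and link the right pair at speed $\phi(\alpha)$. The velocities are $(F,0,-F')$. If $F>F'$, take the reverse cycle and link the left pair at speed $\phi(\beta)$. The velocities are $(F',0,-F)$. After scaling, we obtain velocities $(1,0,-\Lambda)$ with $\Lambda>1$.

Let $m=\lfloor(n-2)/4\rfloor$. If $m=0$, a single linked pair proves the claim. Otherwise, let the left group be $y_0<\dots<y_{2m}$, with gaps alternately $\alpha$ and $\beta$. Apply the construction above to $(y_{2k-2},y_{2k-1},y_{2k})$, scaled by $\Lambda^{k-1}$, for $k=1,\dots,m$. Then $y_0$ has velocity $1$, $y_{2m}$ has velocity $-\Lambda^m$, and the others are at rest.

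Link each of $y_1,\dots,y_{2m-1}$ to $y_{2m}$ at speed $1$. Finally, link $y_{2m}$ to its mirror image at speed $\Lambda^m+2m$. All velocities in the left group now equal $1$. $\blacksquare$

## V. Applications to Endogenous Interactions, Pursuit and Rates

Theorem 1 applies when the coefficients depend on the state, provided that along the given solution they are locally integrable and satisfy Assumption 1. This is the freezing argument of [1], now applied to the coefficients only and not to the law.

Multiplying the coefficients by factors bounded above and away from zero preserves cut-balance. Parts (a) and (b) therefore extend to pair-dependent laws that are within constant factors of one doubling law. They also extend to distances measured in any norm on $\mathbb R^d$. The constant then depends on these factors or on the norm.

Taking $\phi\equiv1$ and permutation matrices as coefficients gives a statement about pursuit.

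**Corollary 1.** *Let $n$ bugs move in $\mathbb R^d$. At time $t$, bug $i$ runs at unit speed toward bug $\pi_t(i)$, and rests if $\pi_t(i)=i$. Here $\pi_t$ is any permutation that depends measurably on $t$. Up to the first capture, the bugs together travel at most $2^{15n}$ times their initial diameter.*

The bound on the effort also yields convergence rates when the network is repeatedly connected.

**Corollary 2.** *Under the hypotheses of Theorem 1, let $t_0<\dots<t_N$ satisfy*
$$\int_{t_k}^{t_{k+1}}\sum_{i\in S,\,j\notin S}a_{ij}\,dt\ge1$$
*for every $k<N$ and every nonempty proper subset $S$. Let $D=\Delta(t_0)>0$ and $q=\log_2Q$. If*
$$N>CQ(4n)^q\max\{1,\,D/\phi(D)\},$$
*then $\Delta(t_N)\le D/2$.*

*Proof.* Suppose that $\Delta(t_N)>D/2$. At each time $t_k$, projecting onto a diameter splits the agents into two nonempty groups at distance at least $D/(2n)$.

If the effort during $[t_k,t_{k+1}]$ is less than $D/(4n)$, the groups remain at distance at least $D/(4n)$ throughout that interval. By (3), the effort is then at least $\phi(D)/(Q(4n)^q)$. In either case the interval contributes at least $\min\{D,\phi(D)\}/(Q(4n)^q)$. Summing over $k$ contradicts $\mathcal E(t_0)\le CD$. $\blacksquare$

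After $N$ such intervals, the diameter is thus exponentially small in $N$ for every concave law. It is $O(N^{-1/(p-1)})$ for $\phi(r)=r^p$ with $p>1$.

## VI. Concluding Remarks

Under type-symmetry, each force is answered by a force across the same distance, so the law is irrelevant to convergence. Under cut-balance, the answer may travel around a cycle whose edges have other lengths. For continuous radial laws, the doubling condition is exactly what prevents such a cycle from acting as an arbitrarily powerful lever.

For concave laws, Theorem 1(c) and Proposition 1(a) show that the best uniform constant is $(2K)^{\Theta(n)}$. For laws such as $r^3$, our bound (10) is doubly exponential in $n$, whereas our lower bound is only exponential. The loss arises in (9), where a short edge with a high rank must compensate for a long one. We do not know whether this loss reflects actual trajectories in dimension two or higher.
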